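# The Optimal Error Exponent of Personalized Differential Privacy for Low-Noise Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized differential privacy gives each data point its own budget $\varepsilon_i$. For linear models, Acharya, Boenisch, Naidu and Ziani meet these budgets by re-weighting and output perturbation. Their privacy error decays like $1/\sum_i\varepsilon_i$, even on the noiseless labels of their synthetic experiments. We determine how far this can be improved. For every design and every budget vector, the optimal error on noiseless labels is $e^{-\tau}$ up to a factor $O(d^{3/2})$, where $\tau$ is the *strength* of the budget-weighted matroid of feature vectors. The upper bound comes from a polynomial-time algorithm that protects both features and labels. A factor $d$ is necessary for one-hot designs. For designs in general position with budgets at most one, we also find the leading constant in high dimension. The exponent persists under small label noise.

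## 1 Introduction

People who contribute data to a study rarely want the same amount of protection. Personalized differential privacy (DP) lets each of them choose a budget. The learner then needs to know what accuracy a given collection of budgets permits.

Acharya et al. (2024) gave an upper bound for regression. Their algorithm, PDP-OP, solves a Ridge problem with weights proportional to the budgets and perturbs the solution. Its privacy error decays like $1/S$, where $S=\sum_i\varepsilon_i$, and does not shrink with the label noise. They give no lower bound.

However, a data point only measures the parameter along its own feature vector. Its budget is useless in the orthogonal directions, so $S$ cannot be the right quantity for every design. We show that, when label noise is small, the right quantity is

$$
\tau=\min_{W\neq\{0\}}\ \frac{1}{\dim W}\sum_{i:\,x_i\not\perp W}\varepsilon_i, \tag{1}
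$$

where $W$ ranges over linear subspaces of $\mathbb R^d$. The optimal error is about $e^{-\tau}$. Losing a constant factor in the budgets would cost a power of this error, so an optimal algorithm must use them essentially in full.

Our contributions are the following:

- We give a new personalized DP algorithm in Section 3, with its privacy guarantee in Section 3.1.
- In Section 3.2 we show that it attains error $O(d^{3/2}e^{-\tau})$ in polynomial time on noiseless labels, and that every private algorithm has error $\Omega(e^{-\tau})$. Both bounds hold for each design, with no dependence on $n$ or on a condition number. We also treat noisy labels.
- In Section 4 we show that no choice of weights or regularization makes PDP-OP better than inverse-linear in $S$. We then sharpen our bounds for generic and one-hot designs.

## 2 Preliminaries and Related Work

**Personalized Privacy.** We use the notion of Alaggan et al. (2015) and Jorgensen et al. (2015). The budgets $\varepsilon_1,\dots,\varepsilon_n>0$ are public.

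**Definition 2.1.** Datasets $D,D'\in(\mathbb R^d\times\mathbb R)^n$ are *$i$-neighbors* if they agree outside point $i$. An algorithm $M$ is *private* if $\Pr[M(D)\in O]\le e^{\varepsilon_i}\Pr[M(D')\in O]$ for all $i$, all $i$-neighbors and all events $O$.

Optimal or nearly optimal rates under this definition are known for bounded means (Chaudhuri et al., 2025) and Gaussian means (Dong and Ge, 2026). Cyffers and Ziani (2026) point out the lack of such a characterization for linear regression.

**Private Regression.** Exponentially small errors are not new in themselves. With a common budget and well-behaved random features, pure-DP sample bounds contain a range term of order $d\log R/\varepsilon$ (Asi et al., 2023; Anderson et al., 2025). This term corresponds to an error $e^{-\Theta(n\varepsilon/d)}$. Asi et al. (2022) obtain exponential rates for interpolation problems under growth conditions. These works do not determine the constant in the exponent or its dependence on an arbitrary design. To our knowledge, our characterization is new even for equal budgets. Kaplan et al. (2024) and Moran and Yan (2026) solve linear systems under approximate DP, but they count violated equations instead of measuring parameter error.

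**Techniques.** Our lower bounds are packing arguments (Hardt and Talwar, 2010). Sampling equations, releasing a random solution and sometimes declining to answer is the plan of the parity learner of Kasiviswanathan et al. (2011). Our analysis of the sample's rank follows contraction arguments from network reliability and matroid sampling (Lomonosov and Polesskii, 1972; Karger, 1998). The score for noisy labels is of inverse-sensitivity type (Asi and Duchi, 2020). What we add is a penalty and a release rule that make these ideas private on all inputs without dividing the budgets by a constant.

## 3 Algorithms and Guarantees for Personalized Privacy in Low-Noise Regression

**Our Setup.** Write $\varepsilon(A)=\sum_{i\in A}\varepsilon_i$. Norms are Euclidean, $B(v,\alpha)$ is a closed ball, and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$, with $\omega_0=1$. A *flat* is a nonempty affine subspace. Privacy must hold on all datasets, while accuracy is measured in the following model.

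**Assumption 3.1.** The design $x_1,\dots,x_n$ is fixed, and $y_i=x_i^\top\theta^*+Z_i$ with $\|\theta^*\|\le1$ and independent $Z_i\sim N(0,\sigma^2)$. We allow $\sigma=0$.

This is the linear model of Acharya et al. Their synthetic data have $\sigma=0$, with labels divided by $\sqrt d$ so that they lie in $[-1,1]$. That rescaling changes nothing below.

Fix $\delta\in(0,1/2)$. An algorithm *has error $\alpha$* if $\Pr[\|\hat\theta-\theta^*\|\le\alpha]\ge1-\delta$ for every $\theta^*$. Let $\alpha^*$ be the infimum of the errors of private algorithms, including those tailored to the design.

**Definition 3.2 (Strength).** Let $\operatorname{cost}(W)=\varepsilon(\{i:x_i\not\perp W\})$. The *strength* of the design is $\tau=\min_{W\ne\{0\}}\operatorname{cost}(W)/\dim W$, as in (1).

**Our Main Algorithm.** We sample equations according to their budgets and score a candidate by how often it is close to their solution set. A penalty discounts solution sets that are too weakly determined.

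The parameters are a radius $\alpha>0$, a number $\beta\in(0,1/8]$, and thresholds $c_1,\dots,c_d>0$. Let $H_i=\{v:x_i^\top v=y_i\}$. For flats $F,G$, define

$$
r_D(G)=\varepsilon(\{i:G\not\subseteq H_i\}),\qquad
\Delta_D(F)=\max_{G\supseteq F,\ \dim G\ge1}\big(c_{\dim G}-r_D(G)\big)_+ .
$$

For $z\in\Omega=B(0,1+\alpha)$, put

$$
w_D(F,z)=e^{-\Delta_D(F)}\,\mathbf 1\{\operatorname{dist}(z,F)\le\alpha\},\qquad w_D(\emptyset,z)=0 .
$$

Finally, let $V_k=\omega_k(1+\alpha)^k\,\omega_{d-k}\alpha^{d-k}$ for $0\le k\le d$.

> **Algorithm 1: Personalized Sampling of Equations**
>
> **Inputs:** dataset $D$; budgets; parameters $\alpha,\beta,c_1,\dots,c_d$.
> **Output:** private estimator $\hat\theta$.
>
> 1. Let $T$ contain each $i$ independently with probability $1-e^{-\varepsilon_i}$. Let $F_T=\bigcap_{i\in T}H_i$, with $F_\emptyset=\mathbb R^d$.
> 2. Define the score $q_D(z)=\mathbb E_T\,w_D(F_T,z)$.
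> 3. Draw $\hat\theta\in\Omega$ from the sub-probability density $\dfrac{1}{(1+3\beta)V_0}\cdot\dfrac{q_D(z)}{q_D(z)+\beta}$. With the remaining probability, return $0$.

**Remark 3.3 (How to sample $\hat\theta$).** For thresholds $c_k=\tau k$, Appendix A.2 samples this distribution exactly in expected polynomial time, without evaluating $q_D$. Running times assume exact real arithmetic, including exponentials, and exact uniform and Gaussian draws.

### 3.1 Privacy Guarantees

Set $c_0=c_1/2$. With $\xi_0,\dots,\xi_d$ independent standard exponential variables, let

$$
\pi_k=\Pr\Big[\sum_{j=k}^d \xi_j/c_j>1\Big].
$$

**Theorem 3.4.** Algorithm 1 is well defined and private whenever

$$
\sum_{k=0}^d\pi_kV_k\le\beta^2V_0. \tag{2}
$$

Condition (2) involves only the parameters. Privacy therefore holds for inconsistent labels and degenerate features too.

*Proof Sketch.* The full proof is in Appendix A.1. A data point influences the score through both the sample and the penalty, but the two effects together span a factor of only $e^{\varepsilon_i}$. Revealing the sample in continuous time shows that, on every dataset, the score has little mass outside one ball. We can therefore use a data-independent normalizer, which avoids the factor two lost by the exponential mechanism.

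### 3.2 Accuracy Guarantees

**Theorem 3.5 (Optimal exponent).** Let $\sigma=0$. For every design and every budget vector,

$$
\alpha^*\ge(1-\delta)\,e^{-\tau}.
$$

If $e^\tau\ge4096\,d^{3/2}\delta^{-4}$, then Algorithm 1 with $c_k=\tau k$, $\beta=\delta/4$ and

$$
\alpha=128\,d^{3/2}\delta^{-2}e^{-\tau}
$$

is private and has error $\alpha$ on every design of strength at least $\tau$. Its expected running time is polynomial in $n$, $d$ and $1/\delta$.

*Proof.* See Appendix A.2. ∎

If the condition on $\tau$ fails, returning $0$ gives error $1$. Hence, in all cases,

$$
\ln(1/\alpha^*)=\tau+O(\ln(d/\delta)).
$$

The exponent has a combinatorial meaning. By the base packing theorem of Edmonds (1965), $\tau$ is the largest total weight that can be placed on bases of feature vectors when point $i$ may carry weight at most $\varepsilon_i$. Budget is thus useful to the extent that it can be assembled into complete bases. The lengths of the feature vectors and the conditioning of the design play no role.

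The algorithm needs only a lower bound on the strength, which can itself be obtained privately. Changing point $i$ changes $\tau$ by at most $\varepsilon_i$. For $\gamma\in(0,1)$, we may therefore release $\tau+\mathrm{Lap}(1/\gamma)-\gamma^{-1}\ln(1/\delta)$ using budgets $\gamma\varepsilon_i$, and continue with budgets $(1-\gamma)\varepsilon_i$. This gives exponent at least $(1-\gamma)\tau-2\gamma^{-1}\ln(1/\delta)$, with failure probability $2\delta$.

With noisy labels, conditioning matters. Suppose the features come from a known finite set $\mathcal X$, as with categorical data. Let $\kappa$ be the largest value of $\|X_I^+\|_{\infty\to2}$, where the rows of $X_I$ are linearly independent vectors of $\mathcal X$ and $X_I^+$ is the pseudoinverse.

**Theorem 3.6 (Noisy labels).** Given $\tau$, $\sigma$ and $\mathcal X$, there is a private algorithm whose error, on every design from $\mathcal X$ of strength at least $\tau$, is

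$$
O\Big(d^{3/2}\delta^{-4}e^{-\tau}+d\kappa\,\delta^{-1}\sigma\sqrt{\ln(n/\delta)}\Big).
$$

Conversely, for $\delta\le1/3$, every design in $[0,1]^d$ of strength $\tau$ has

$$
\alpha^*\ge\max\big\{(1-\delta)e^{-\tau},\ \min(1,\,0.4\,\sigma/\sqrt n)\big\}.
$$

*Proof.* See Appendix A.3. ∎

For fixed $\mathcal X\subseteq[0,1]^d$ and $\delta\le 1/3$, and for $\sigma\le1$, this gives $\ln(1/\alpha^*)=\min\{\tau,\ln(1/\sigma)\}+O(\ln 2n)$. We do not claim that this second algorithm is efficient.

## 4 Examples

Throughout this section $\sigma=0$. The proofs are in Appendix B.

### 4.1 Comparison to Acharya et al.

**Theorem 4.1.** Consider $\hat\theta=f(D)+Z$, where $f$ is any deterministic function and $Z$ has density proportional to $e^{-\eta\|z\|}$ for a fixed $\eta$. If this algorithm is private, its error on any design is at least $d/(2S+d)$.

This covers PDP-OP with any weights and regularization, and any other sensitivity pre-processing followed by the same noise. The $1/S$ decay is therefore a limit of the method, which no better analysis can remove.

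### 4.2 Designs in general position

Suppose that $n\ge d$ and any $d$ feature vectors are linearly independent. This holds almost surely for the uniform features of Acharya et al. A $k$-dimensional subspace is then orthogonal to at most $d-k$ features, and any $d-k$ features are orthogonal to some such subspace. With budgets in decreasing order,

$$
\tau=\min_{0\le j<d}\frac{\varepsilon_{j+1}+\dots+\varepsilon_n}{d-j}.
$$

In particular, sending fewer than $d$ budgets to infinity leaves $\tau$ bounded. If all $\varepsilon_i\le1$ and $S\ge d$, then $\tau=S/d$, and the factor $d^{3/2}$ can be removed.

**Theorem 4.2.** Fix $\delta$. For designs in general position with all $\varepsilon_i\le1$,

$$
(1-\delta)^{1/d}\ \le\ \alpha^*e^{S/d}\ \le\ (1+o(1))\,(32/\delta^2)^{1/d}
$$

as $S/d\to\infty$, uniformly in $d$, the design and the budgets. If also $d\to\infty$, then $\alpha^*=(1+o(1))\,e^{-S/d}$.

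The upper bound uses Algorithm 1 with different thresholds, for which we do not claim polynomial time.

### 4.3 One-hot designs

Suppose each $x_i$ is a standard basis vector and each of the $d$ categories has total budget $\tau$. A $k$-dimensional subspace is non-orthogonal to at least $k$ basis vectors, so the strength is $\tau$.

**Theorem 4.3.** If all $\varepsilon_i\le1$ and $\tau\ge\ln\frac1{2\delta}$, this design has

$$
\alpha^*\ge\min\big\{\tfrac13,\ \tfrac1{33}\,d\,\delta^{-2}e^{-\tau}\big\}.
$$

As a bound in terms of $d$, $\delta$ and $\tau$, Theorem 3.5 can therefore be improved by at most a factor $O(\sqrt d)$.

## 5 Conclusion and Future Work

When label noise is small, the accuracy that personalized budgets permit is governed by the strength of the weighted design. We determined the exponent for every design and attained it efficiently for noiseless labels.

Three questions remain open here. The worst-case prefactor lies between $d$ and $d^{3/2}$. Our algorithm for noisy labels is not known to be efficient. Finally, Theorem 3.6 is sharp only on the logarithmic scale, so it does not give the optimal rate when $\sigma$ is of constant order.

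## A Proof of Main Results

### A.1 Full Proof of Theorem 3.4

**From scores to private outputs.** We first analyze the last step of the algorithm for a general score.

**Lemma A.1.** Let $\beta\in(0,1/8]$ and $V>0$. Suppose the functions $q_D:\Omega\to[0,1]$ satisfy:

1. $q_D\le e^{\varepsilon_i}q_{D'}$ for all $i$-neighbors $D,D'$.
2. For each $D$ there is a set $B_D$ of volume at most $V$ with $\int_{\Omega\setminus B_D}q_D\le\beta^2V$.

Put $g_D=q_D/(q_D+\beta)$ and $N=(1+3\beta)V$. Then $\int g_D/N\le1-\beta$. Releasing a point with density $g_D/N$, and a symbol $\bot$ otherwise, is private. If $q_D=1$ on a set of volume $V'$, the output lies in that set with probability at least $(1-4\beta)V'/V$.

*Proof.* Write $g=g_D$ and $g'=g_{D'}$. Since $g\le\min(1,q_D/\beta)$, splitting the integrals at $B_D$ gives

$$
\int g\le(1+\beta)V\le(1-\beta)N,\qquad \int g(2-g)\le(1+2\beta)V\le N .
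$$

By the first hypothesis, $g'\ge q_D/(q_D+\beta e^{\varepsilon_i})$. This implies both $g'\ge e^{-\varepsilon_i}g$ and

$$
g-g'\le\frac{(e^{\varepsilon_i}-1)\beta q_D}{(q_D+\beta)(q_D+\beta e^{\varepsilon_i})}\le(e^{\varepsilon_i}-1)\,g(1-g).
$$

The first of these inequalities is privacy on $\Omega$. The second, together with $\int g(1-g)\le N-\int g$, gives

$$
\Pr_{D'}[\bot]-\Pr_D[\bot]\le(e^{\varepsilon_i}-1)\Pr_D[\bot],
$$

which is privacy at $\bot$. The last claim follows from $\frac1{(1+\beta)(1+3\beta)}\ge1-4\beta$. ∎

**Sensitivity of the score.**

**Lemma A.2.** The score of Algorithm 1 satisfies $q_D\le e^{\varepsilon_i}q_{D'}$ for all $i$-neighbors.

*Proof.* Fix $z$ and omit it from the notation. Condition on $T\setminus\{i\}$ and let $F=F_{T\setminus\{i\}}$, which is the same for both datasets. If $F$ is empty, both conditional scores vanish. Otherwise the conditional score under $D$ is

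$$
u=e^{-\varepsilon_i}w_D(F)+(1-e^{-\varepsilon_i})\,w_D(F\cap H_i).
$$

Define $w^+$ like $w_D(F)$, but with $r_D$ replaced by

$$
r^+(G)=\varepsilon_i+\varepsilon(\{j\ne i:G\not\subseteq H_j\}).
$$

Then $w^+$ does not depend on point $i$. Since $r^+-\varepsilon_i\le r_D\le r^+$, we have $e^{-\varepsilon_i}w^+\le w_D(F)\le w^+$.

Shrinking a flat can only increase its penalty and its distance from $z$. Hence $w_D(F\cap H_i)\le w_D(F)$, and so $u\le w^+$. For a lower bound there are two cases:

- If $F\subseteq H_i$, then $u=w_D(F)\ge e^{-\varepsilon_i}w^+$.
- Otherwise no $G\supseteq F$ lies in $H_i$. Then $w_D(F)=w^+$, and again $u\ge e^{-\varepsilon_i}w^+$.

Thus $u\in[e^{-\varepsilon_i}w^+,w^+]$ whatever point $i$ is. Averaging over $T\setminus\{i\}$ proves the lemma. ∎

**Mass of the score.** Fix any dataset and drop the subscript $D$. Give point $i$ a Poisson clock of rate $\varepsilon_i$, and let $T$ be the set of points that ring during $[0,1]$.

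The intersection of the sets $H_i$ whose clocks have rung is a Markov process. It leaves a flat $G$ at rate $r(G)$. On leaving, it picks $i$ with $G\not\subseteq H_i$ with probability $\varepsilon_i/r(G)$ and moves to $G\cap H_i$. Each move lowers the dimension by one or produces the empty set.

The jump chain is therefore $\mathbb R^d=G_d\supset G_{d-1}\supset\cdots$ with $\dim G_k=k$, until it becomes empty or reaches a flat of rate zero. Given this chain, the holding times are independent exponentials with rates $r(G_j)$. Let $p_k$ be the conditional probability of being at $G_k$ at time $1$. It depends only on $G_d,\dots,G_k$, and

$$
q(z)=\sum_{k=0}^d\mathbb E\Big[p_k\,e^{-\Delta(G_k)}\,\mathbf 1\{\operatorname{dist}(z,G_k)\le\alpha\}\Big], \tag{3}
$$

where a term is zero if the chain does not reach dimension $k$.

Call $v\in\mathbb R^d$ *dominant* if $r(\{v\})+\Delta(\{v\})<c_1/2$.

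**Lemma A.3.** There is at most one dominant point. Moreover, $p_ke^{-\Delta(G_k)}\le\pi_k$ unless $k=0$ and $G_0$ is the dominant point.

*Proof.* Suppose $v\ne v'$ are dominant, and let $G$ be the line through them. Any $H_i$ containing both points contains $G$. Hence

$$
c_1\le r(G)+\Delta(\{v\})\le r(\{v\})+r(\{v'\})+\Delta(\{v\})<c_1,
$$

a contradiction.

For the second claim, put $\Delta=\Delta(G_k)$. We have $r(G_j)+\Delta\ge c_j$ for all $j\ge k$. For $j\ge1$ this follows from the definition of $\Delta$, and for $j=0$ from non-dominance.

Condition on the chain. Add an independent Poisson clock of rate $\Delta$ that also advances the process by one step. With probability $e^{-\Delta}p_k$, this clock is silent on $[0,1]$ and the process is at $G_k$ at time $1$. Therefore

$$
e^{-\Delta}p_k\le\Pr\Big[\sum_{j=k}^d\frac{\xi_j}{r(G_j)+\Delta}>1\Big]\le\pi_k.\qquad∎
$$

**Implications for privacy.** Write a $k$-dimensional flat as $G=b+W$ with $b\perp W$. The points of $\Omega$ within $\alpha$ of $G$ are exactly the points of $\Omega$ in the cylinder

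$$
\mathrm{Cyl}(G)=\{z:\|P_Wz\|\le1+\alpha,\ \|P_{W^\perp}z-b\|\le\alpha\},
$$

where $P$ denotes orthogonal projection. This cylinder has volume $V_k$.

Let $B_D$ be the ball of radius $\alpha$ around the dominant point, or the empty set if there is none. By (3), Lemma A.3 and (2),

$$
\int_{\Omega\setminus B_D}q_D\le\sum_{k=0}^d\pi_kV_k\le\beta^2V_0 .
$$

Together with Lemma A.2, this lets us apply Lemma A.1 with $V=V_0$. Replacing $\bot$ by $0$ is post-processing. ∎

### A.2 Proof of Theorem 3.5

**Lower bound.** This argument works for every $\sigma\ge0$. Fix a subspace $W$ of dimension $k\ge1$. For $\theta\in W$, the datasets generated by $\theta$ and by $0$ with the same noise differ only at points with $x_i\not\perp W$. An algorithm with error $\alpha$ thus satisfies, for every $\theta$ in the unit ball of $W$,

$$
1-\delta\le e^{\operatorname{cost}(W)}\Pr_0[\|\hat\theta-\theta\|\le\alpha].
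$$

Average over $\theta$ uniform in that ball. Any fixed output is within $\alpha$ of at most an $\alpha^k$ fraction of it. Hence

$$
\alpha\ge(1-\delta)^{1/k}e^{-\operatorname{cost}(W)/k}. \tag{4}
$$

A minimizing $W$ in (1) gives the claim.

**Upper bound.** We use the following lemma here and in Appendix B.

**Lemma A.4.** Let $\sigma=0$ and $\beta=\delta/4$. If (2) holds and $\operatorname{cost}(W)\ge c_{\dim W}$ for all $W\ne\{0\}$, then Algorithm 1 has error $\alpha$.

*Proof.* Every $F_T$ contains $\theta^*$. So every flat $G\supseteq F_T$ has the form $\theta^*+W$, and $r_D(G)=\operatorname{cost}(W)$. It follows that $\Delta_D(F_T)=0$, and hence $q_D=1$ on $B(\theta^*,\alpha)\subseteq\Omega$. Apply the last claim of Lemma A.1. ∎

It remains to check (2). Let $a=\alpha/(1+\alpha)$ and $j=d-k$. The unit ball of $\mathbb R^d$ contains the product of a $k$-ball of radius $\sqrt{k/d}$ and a $j$-ball of radius $\sqrt{j/d}$. Hence $\omega_k\omega_j/\omega_d\le(d/k)^{k/2}(d/j)^{j/2}$, where a factor with exponent zero equals one. Using $(d/j)^j\le e^k$ and $(d/k)^k\le e^j$, we get

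$$
V_k/V_0\le a^{-k}\min\big\{(ed/k)^{k/2},\ (ed/j)^{j/2}\big\}. \tag{5}
$$

Now take $c_k=\tau k$. For $k\ge1$, $\pi_k$ is the probability that at least $k$ of $d$ independent exponential lifetimes of rate $\tau$ exceed $1$. Thus

$$
\pi_k\le\bar\pi_k:=\binom dk e^{-k\tau}.
$$

The hypothesis on $\tau$ gives $\alpha\le1$, so $a\ge\alpha/2$. By (5),

$$
\sum_{k\ge1}\bar\pi_k\frac{V_k}{V_0}\le\sum_{k\ge1}\Big(\frac{2\sqrt e\,d^{3/2}e^{-\tau}}{\alpha}\Big)^k\le\sum_{k\ge1}\Big(\frac{\delta^2}{38}\Big)^k\le\frac{\delta^2}{32}. \tag{6}
$$

For $k=0$, condition on $Y=\sum_{j\ge1}\xi_j/(\tau j)$ and use $c_0=\tau/2$:

$$
\pi_0\le e^{-\tau/2}\,\mathbb E e^{\tau Y/2}=e^{-\tau/2}\prod_{j=1}^d\frac{2j}{2j-1}\le2\sqrt d\,e^{-\tau/2}\le\frac{\delta^2}{32}.
$$

Here we used $\big(\frac{2j}{2j-1}\big)^2\le\frac j{j-1}$ for $j\ge2$. The two bounds add up to $\delta^2/16=\beta^2$, which is (2).

**Running time.** We use two published results.

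- A submodular function can be minimized in strongly polynomial time (Schrijver, 2000).
- Suppose $C>1$ and $\beta>0$ are known, and we can flip a coin of unknown bias $p$ with $Cp\le1-\beta$. Then a coin of bias exactly $Cp$ can be simulated with at most $9.5\,C/\beta$ flips in expectation (Huber, 2016, Theorem 1).

First, the penalty is computable. We claim that

$$
\Delta_D(F)=\max_{A\subseteq\{i:F\subseteq H_i\}}\big(\tau(d-\operatorname{rank}A)-S+\varepsilon(A)\big)_+,
$$

where $\operatorname{rank}A$ is the rank of the features in $A$. For "$\le$", given $G\supseteq F$, take $A=\{i:G\subseteq H_i\}$. For "$\ge$", given $A$ of rank below $d$, take $G=F_A$; sets of rank $d$ contribute zero. Computing the maximum amounts to minimizing the submodular function $\tau\operatorname{rank}A-\varepsilon(A)$.

Second, $p_k$ is computable. The rates $r_j=r(G_j)$ strictly decrease along the chain, so convolving the exponential densities gives

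$$
p_k=\Big(\prod_{j>k}r_j\Big)\sum_{j\ge k}\frac{e^{-r_j}}{\prod_{l\ge k,\,l\ne j}(r_l-r_j)}.
$$

Let $\bar\pi_0=1$ and $U=\sum_{k=0}^d\bar\pi_kV_k$. By (6), $V_0\le U\le(1+\beta^2)V_0$. A *trial* consists of three steps.

1. Choose $k$ with probability $\bar\pi_kV_k/U$. Run the jump chain, and fail if it does not reach dimension $k$.
2. Draw $z$ uniformly from $\mathrm{Cyl}(G_k)$, and fail if $z\notin\Omega$. Continue with probability $p_ke^{-\Delta(G_k)}/\bar\pi_k$, and fail otherwise. This ratio is at most one, by Lemma A.3 if $k\ge1$ and trivially if $k=0$.
3. Repeat the following until a decision is reached. With probability $\beta/(1+\beta)$, accept $z$. Otherwise draw a fresh $T$ and fail with probability $w_D(F_T,z)$.

By (3), a point reaches step 3 with density $q_D(z)/U$. It is then accepted with probability $\beta/(q_D(z)+\beta)$, after $O(1/\beta)$ rounds in expectation. Accepted points therefore have density $\beta g_D/U$. Let $p$ be their total mass.

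Put $C=U/(\beta N)$ with $N=(1+3\beta)V_0$. Then $1<C\le1/\beta$, and $Cp=\int g_D/N\le1-\beta$ by Lemma A.1. Using trials as flips, simulate a coin of bias $Cp$. On tails, return $0$. On heads, run fresh trials until one accepts, and return its point.

The output has exactly the required distribution. The expected number of trials is at most $9.5\,C/\beta+C=O(\delta^{-2})$. ∎

### A.3 Proof of Theorem 3.6

**The score.** We obtain failure probability $3\delta$; replacing $\delta$ by $\delta/3$ then gives the theorem. Replace any point whose feature lies outside $\mathcal X$ by $(0,0)$. Set

$$
\beta=\frac\delta4,\quad s=\sigma\sqrt{2\ln\frac{2n}\delta},\quad
\alpha=\frac{28\,d^{3/2}e^{-\tau}}{\beta^4}+\frac{2d\kappa s}\delta,\quad \alpha'=\alpha+2\kappa s\le2\alpha .
$$

If $\alpha'>1$, return $0$, which has error at most $2\alpha$. Otherwise define $\Omega$ and $V_k$ with $\alpha'$ in place of $\alpha$.

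Point $i$ *rejects* $v$ if $|y_i-x_i^\top v|>s$, and *accepts* $v$ otherwise. Let $R_v$ be the set of points that reject $v$. Define

$$
\ell(v)=\max\Big\{\varepsilon(R_v),\ \max_W\big[\tau\dim W-\varepsilon(\{i\notin R_v:x_i\not\perp W\})\big]\Big\},
\qquad q_D(z)=\max_{\|v-z\|\le\alpha}e^{-\ell(v)} .
$$

Changing point $i$ changes $\ell(v)$ by at most $\varepsilon_i$. This gives the first hypothesis of Lemma A.1. We verify the second in two steps.

**High scores lie in one ball.** Suppose $\ell(v),\ell(v')<\tau/2$. We claim that the features of the points accepting both span $\mathbb R^d$. If not, take a line $W$ orthogonal to all of them. Then

$$
\varepsilon(\{i\notin R_v:x_i\not\perp W\})\le\varepsilon(R_{v'})<\tau/2,
$$

which forces $\ell(v)>\tau/2$, a contradiction.

Thus $|x_i^\top(v-v')|\le2s$ on a basis, and $\|v-v'\|\le2\kappa s$. Consequently $q_D\le e^{-\tau/2}$ outside some ball $B_D$ of radius $\alpha'$.

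**The remaining mass is small.** Consider an auxiliary process that picks points over time. Let $W$ be the orthogonal complement of the features picked so far. At rate $\tau\dim W$, pick a point with $x_i\not\perp W$, with probability proportional to $\varepsilon_i$. If there is no such point, the process dies.

Let $F(t)$ be the flat defined by the equations picked by time $t$. It is nonempty, because the picked features are independent. As in Appendix A.2, the probability of being alive with $\dim F(t)=k$ is at most $\binom dke^{-k\tau t}$.

Fix $v$. We claim that the rate of dying or picking a point of $R_v$ is always at most $\ell(v)$. With $k=\dim W$, this is clear if $\tau k\le\ell(v)$. Otherwise, the eligible points that accept $v$ have total budget $b_+\ge\tau k-\ell(v)>0$. Those that reject it have total budget $b_-\le\ell(v)$. The rate is then $\tau k\,b_-/(b_++b_-)\le\ell(v)$, as claimed.

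So, with probability at least $e^{-t\ell(v)}$, the process is alive at time $t$ and all its picks accept $v$. In that event $\operatorname{dist}(v,F(t))\le\kappa s$. Therefore

$$
q_D(z)^t\le\Pr[\text{alive at time }t,\ \operatorname{dist}(z,F(t))\le\alpha'] .
$$

Choose $t$ so that $e^{-(1-t)\tau/2}=\beta^2/2$. Then $e^{-\tau t}=4\beta^{-4}e^{-\tau}\le\alpha'/(7d^{3/2})$, and $0<t<1$. Integrating and using (5),

$$
\int_\Omega q_D^t\le V_0\sum_{k\ge0}\Big(\frac{2\sqrt e\,d^{3/2}e^{-\tau t}}{\alpha'}\Big)^k\le2V_0 .
$$

Outside $B_D$ we have $q_D\le(\beta^2/2)\,q_D^t$. Hence $\int_{\Omega\setminus B_D}q_D\le\beta^2V_0$, and Lemma A.1 gives a private algorithm.

**Accuracy.** With probability at least $1-\delta$, all $|Z_i|\le s$. Then $\ell(\theta^*)=0$, so $q_D=1$ on $B(\theta^*,\alpha)$. The output lies in this ball with conditional probability at least

$$
(1-\delta)(\alpha/\alpha')^d\ge(1-\delta)(1-2d\kappa s/\alpha)\ge1-2\delta.
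$$

**Lower bound.** The first term follows from (4). For the second, let $\sigma>0$ and $b=\min(1,0.4\,\sigma/\sqrt n)$. The label distributions for $\theta^*=\pm be_1$ are at total variation distance at most $2b\sqrt n/(\sigma\sqrt{2\pi})<1/3$. An algorithm with error below $b$ would force this distance to be at least $1-2\delta\ge1/3$. ∎

## B Proofs for the Examples

### B.1 Proof of Theorem 4.1

By privacy, the output densities on any two datasets have ratio at most $e^S$. Evaluating the ratio at $f(D)$ gives $\eta\|f(D)-f(D')\|\le S$.

Suppose the algorithm has error $\alpha$. The ball $B(\theta^*,\alpha)$ has probability greater than $1/2$, so by symmetry of $Z$ it contains $f(D)$. Taking $\theta^*=\pm e_1$ yields $2\eta(1-\alpha)\le S$.

The same containment shows that $\Pr[\|Z\|\le2\alpha]>1/2$. The variable $\eta\|Z\|$ is Gamma$(d,1)$, whose median is at least $d/2$. So $4\alpha\eta\ge d$. Combining the two inequalities gives $2S\alpha\ge d(1-\alpha)$, which is the claim. ∎

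### B.2 Proof of Theorem 4.2

The lower bound is (4) with $W=\mathbb R^d$.

For the upper bound, write $\tau=S/d$ and take $c_k=S-(d-k)$ for $k\ge1$. General position and $\varepsilon_i\le1$ give $\operatorname{cost}(W)\ge c_{\dim W}$. By Lemma A.4, it suffices to verify (2) with $\beta=\delta/4$.

Every rate in $\pi_0$ is at least $c_0\ge(S-d)/2$. Hence

$$
\pi_0\le\Pr[\mathrm{Poisson}(c_0)\le d]\le2^de^{-c_0/2}\le e^{d(1-\tau/4)} .
$$

This is at most $\delta^2/32$ once $\tau$ is large, uniformly in $d$.

For $k\ge1$ and $j=d-k$, the sum defining $\pi_k$ has $j+1$ terms, each of rate at least $S-j$. Using $\sum_{l\le j}S^l/l!\le(eS/j)^j$ for $j\le S$, we get

$$
\pi_k\le\Pr[\mathrm{Poisson}(S-j)\le j]\le e^{-S}(e^2S/j)^j .
$$

Let $a=\alpha/(1+\alpha)$ and $b=e^{5/3}(a\tau)^{2/3}d$. By (5) and $j^j\ge j!$,

$$
\sum_{k\ge1}\pi_k\frac{V_k}{V_0}\le\frac{e^{-S}}{a^d}\sum_{j\ge0}\Big(\frac bj\Big)^{3j/2}
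\le\frac{e^{-S}}{a^d}\Big(\sum_{j\ge0}\frac{b^j}{j!}\Big)^{3/2}
\le\Big(\frac{e^{-\tau+8(a\tau)^{2/3}}}{a}\Big)^d .
$$

Set $A=(32/\delta^2)^{1/d}$ and $\zeta=16(A\tau e^{-\tau})^{2/3}$, and choose $a=Ae^{\zeta-\tau}$. Since $A\le32/\delta^2$, both $\zeta$ and $a$ tend to zero uniformly in $d$.

Once $\zeta\le1$, we have $8(a\tau)^{2/3}\le8e^{2/3}(A\tau e^{-\tau})^{2/3}\le\zeta$. The last display is then at most $A^{-d}=\delta^2/32$, so (2) holds. The resulting error is $\alpha=a/(1-a)=(1+o(1))Ae^{-\tau}$. ∎

### B.3 Proof of Theorem 4.3

Suppose a private algorithm has error $\alpha\le1/3$. Consider the parameters $v=\pm3\alpha m\,e_j$, for $1\le j\le d$ and integers $1\le m\le1/(3\alpha)$. There are at least $d/(3\alpha)$ of them. The balls $B(v,\alpha)$ are disjoint from one another and from $B(0,\alpha)$.

Fix such a $v$. Starting from its dataset, change the labels of category $j$ to zero one at a time. Pause at the last moment when the total budget $L$ of the changed points is at most $\ln\frac1{2\delta}$. The hypotheses give $L\ge\ln\frac1{2\delta}-1$.

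At that moment the output misses $B(v,\alpha)$ with probability at most $e^L\delta\le1/2$. Changing the remaining labels costs $\tau-L$ and produces the dataset of $\theta^*=0$. Therefore

$$
\Pr_0[\hat\theta\in B(v,\alpha)]\ge\tfrac12e^{-(\tau-L)}\ge\frac{e^{-\tau}}{4e\delta}.
$$

These events are disjoint, and each is a failure when $\theta^*=0$. Summing over $v$ gives $\delta\ge d\,e^{-\tau}/(12e\,\alpha\delta)$. Since $12e<33$, the claim follows. ∎
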